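\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathbb T}
\newcommand{\dd}{\mathrm d}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1.}}

\title[Hardness of prediction for the cubic NLS]{Long-Time Prediction of Cubic Nonlinear Schr\"odinger Dynamics is PSPACE-Hard on Rational and Irrational Tori}
\author{Claude}
\date{Autonomous unpublished manuscript}

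\begin{document}

\begin{abstract}
We study the cost of predicting solutions of the cubic defocusing nonlinear Schr\"odinger (NLS) equation on a rectangular two-dimensional torus, and prove that the problem is PSPACE-hard for every aspect ratio. Given a small trigonometric polynomial $\psi_0$ and an integer $t$ written in binary, it is PSPACE-hard to decide whether the solution at time $t$ is close to the free evolution of $\psi_0$ or close to its negative. Under standard complexity assumptions, a predictor of any architecture whose worst-case relative $L^2$ error is a constant below one must therefore have a cost that grows like a power of $t$. The same data are hard on rational and on irrational tori, and their Fourier moduli hardly move. The proof shows that the Fourier phases of small solutions of the full equation can follow an arbitrary Newtonian system with only polynomial overhead. It rests on the observation that two rows of Fourier modes can move like a closed planar linkage.
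\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{sec:intro}

The cubic nonlinear Schr\"odinger (NLS) equation describes weakly nonlinear wave packets in optics, in fluids and in Bose--Einstein condensates. On a periodic domain the waves cannot escape, and weak interactions accumulate over long times. Which interactions accumulate is decided by the resonances of the Fourier lattice, and hence by the shape of the domain.

On the square torus, resonant rectangles carry energy to high frequencies \cite{CKSTT}, and unbounded Sobolev orbits have recently been constructed \cite{Chen}. On an irrational torus only axis-parallel rectangles are resonant, and the resonant dynamics has no cascade \cite{SW,HPSW}, although quasi-resonances can still produce growth \cite{GG}. Most small solutions are stable for very long times on generic non-rectangular tori \cite{BC}. These results suggest that irrationality makes the dynamics simpler.

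Operator learning \cite{Li,KLM} aims to replace repeated numerical integration by a trained network that is cheaper to evaluate; see \cite{HS} for an empirical comparison of costs. Oguadimma, Obieke and Yu \cite{OOY} trained a single Fourier neural operator for the NLS on a rational and an irrational torus, and found smaller rollout errors on the irrational one. They left open prediction over much longer times, and proposed architectures that are told the resonances in advance. This leads to the question studied here. Can some architecture, given full knowledge of the geometry, predict the solution at time $t$ at a cost essentially independent of $t$, at least on an irrational torus?

Known lower bounds do not answer this question. Those of Lanthaler and Stuart \cite{LS} concern the worst operator in a smoothness class. Universality has been proved for wave systems with a designed potential \cite{Tao}, for the Euler equations on designed manifolds \cite{CMPP,TdL}, and for particle paths of steady Euler flows \cite{CMP}. Logic gates have been built from Manakov solitons \cite{Steiglitz}. Prediction is PSPACE-hard for certain ordinary differential equations \cite{RT,Bournez}, and Atia and Aharonov \cite{AA} used complexity assumptions to rule out the fast-forwarding of quantum evolutions. Chaotic-like resonant motions are known for wave and beam equations on $\T^2$ \cite{GGMP}. We know of no earlier complexity lower bound for the flow of the cubic NLS on a torus, where the equation and the domain are fixed and only the initial datum can be chosen.

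In this paper, we answer the question negatively for every aspect ratio, under standard complexity assumptions. Our main result, Theorem~\ref{thm:hard}, converts any polynomial-space computation, in polynomial time, into a small trigonometric polynomial $\psi_0$ of polynomial degree and an integer $t$ such that
\[
\psi(t)\approx -e^{it\Delta_\omega}\psi_0\quad\text{if the computation accepts},\qquad
\psi(t)\approx e^{it\Delta_\omega}\psi_0\quad\text{if it rejects}.
\]
The two outcomes are antipodal. It is therefore hard to achieve any fixed relative $L^2$ error below one, which is the error of the predictor that always returns zero. The same pair $(\psi_0,t)$ works for all aspect ratios in a given compact interval, in particular for both geometries $\omega^2=1$ and $\omega^2=\sqrt2$ of \cite{OOY}.

The proof uses only axis-parallel rectangles, which every rectangular torus has. We place the data on two rows of modes. Their resonant system is of the kind studied for coupled Schr\"odinger equations in \cite{GPT}. Near its ground states, we show that the relative phases of the two rows move like the directions of the bars of a closed planar linkage. Three long bars form a triangle, and short bars spinning at integer frequencies interact through this triangle in resonant triples. We choose the frequencies so that the triples act as gears, and assemble the gears into an arbitrary Newtonian system. Conservation of angular momentum then turns the output into a rotation of the triangle, whose modes carry almost all of the mass. The design of a set with prescribed resonances is in the spirit of \cite{CKSTT}. The stiff-constraint limit goes back to \cite{RU,Takens}, and computing with reversible mechanics to \cite{FT}. For the universality of configuration spaces of linkages, see \cite{KM}.

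The main analytic difficulty is that no step may lose an exponential factor. A Gr\"onwall estimate, such as the one in \cite[Theorem 3.1]{OOY}, controls solutions of size $\varepsilon$ up to times of order $\varepsilon^{-2}\log(1/\varepsilon)$. A simulation of $J$ steps would then need a time exponential in $J$, which gives no useful lower bound. We use conserved and adiabatically conserved quantities at every stage, and obtain a time polynomial in $J$.

Section~\ref{sec:prelim} introduces the model and the results that we quote. Section~\ref{sec:learn} states the hardness and simulation theorems, deduces the first from the second, and gives the consequences for learned operators. Section~\ref{sec:construct} proves the simulation theorem.

\section{Preliminaries}\label{sec:prelim}

In this section, we fix the notation, describe the resonances of two rows of modes, and recall two known results.

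\subsection{Fourier Transforms on Tori}

As in \cite{OOY}, we work on $\T^2=(\R/2\pi\Z)^2$ and put the aspect ratio $\omega>0$ into the operator $\Delta_\omega=\partial_x^2+\omega^2\partial_y^2$. The eigenvalues of $-\Delta_\omega$ are $\lambda_k=m^2+\omega^2\ell^2$, where $k=(m,\ell)\in\Z^2$. The measure is normalized, and $\|f\|_{H^s}^2=\sum_k\langle k\rangle^{2s}|\widehat f_k|^2$. The \emph{degree} of a trigonometric polynomial is the largest value of $\max(|m|,|\ell|)$ on its Fourier support. We use the standard inequalities
\begin{equation}\label{eq:GN}
\|f\|_{L^6}\le C\|f\|_{H^1},\qquad \|f\|_{L^3}^3\le C\|f\|_{L^2}^2\|f\|_{H^1}.
\end{equation}
We identify $\mathbb C$ with $\R^2$, and write $\mathbf 1$ for a vector of ones.

\subsection{Approximate Orbits}

\begin{definition}
A \emph{$\sigma$-orbit} of $z'=\mathcal X(z)$ \emph{from} $z^0$ is a $C^1$ curve with $|z(0)-z^0|\le\sigma$ and $|z'-\mathcal X(z)|\le\sigma$.
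\end{definition}

An approximate orbit need not stay close to an exact one, and we never require it to.

We fix a Sobolev index $s\ge0$. The letter $C$ denotes constants that depend at most on $s$. Each proposition of Section~\ref{sec:construct} has a size parameter $P\ge2$, and in its statement and proof \emph{the notation $O(\cdot)$ allows an implied constant $P^C$}. A hypothesis such as $h\le P^{-C}$ is understood with $C$ sufficiently large.

\subsection{The Model}

The equation is
\begin{equation}\label{eq:nls}
i\partial_t\psi+\Delta_\omega\psi=|\psi|^2\psi,\qquad \psi(0)=\psi_0 .
\end{equation}
Given $K,\bar\omega\in\N$, we always take
\[
\bar\omega^{-1}\le\omega\le\bar\omega,\qquad N=\bar\omega K,\qquad \mathcal S=\{0,\dots,K-1\}\times\{0,N\}.
\]

\begin{lemma}[Resonances of two rows]\label{lem:rows}
Let $k_1,k_3\in\mathcal S$, $k_2\in\Z\times N\Z$ and $k_4=k_1-k_2+k_3$, and put $\Omega=\lambda_{k_2}+\lambda_{k_4}-\lambda_{k_1}-\lambda_{k_3}$. If $m_2\in\{m_1,m_3\}$ and $\ell_2\in\{\ell_1,\ell_3\}$, then $\Omega=0$ and $k_2,k_4\in\mathcal S$. Otherwise $|\Omega|\ge1$.
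\end{lemma}

\begin{proof}
We have $\Omega=2(m_1-m_2)(m_3-m_2)+2\omega^2(\ell_1-\ell_2)(\ell_3-\ell_2)$. The first term is an integer and is at least $-K^2/2$. The second is either zero or at least $2\omega^2N^2\ge2K^2$.
\end{proof}

Write $p_m$ and $q_m$ for the amplitudes at $(m,0)$ and $(m,N)$. Keeping only the resonant quartets gives the system
\begin{equation}\label{eq:res}
\begin{aligned}
i\dot p_m&=(2M-|p_m|^2-2|q_m|^2)\,p_m+2Bq_m, &\qquad M&=\textstyle\sum_m(|p_m|^2+|q_m|^2),\\
i\dot q_m&=(2M-|q_m|^2-2|p_m|^2)\,q_m+2\overline Bp_m, & B&=\textstyle\sum_m p_m\overline{q_m}.
\end{aligned}
\end{equation}
It does not depend on $\omega$. It conserves the mass of each column and of each row, and hence the kinetic energy $\sum_m(\lambda_{(m,0)}|p_m|^2+\lambda_{(m,N)}|q_m|^2)$.

\subsection{Known Theoretical Results}

\begin{theorem}[{see \cite{BGT}}]
For smooth $\psi_0$, equation \eqref{eq:nls} has a unique global smooth solution. It conserves $\|\psi\|_{L^2}$ and $\sum_k\lambda_k|\widehat\psi_k|^2+\frac12\|\psi\|_{L^4}^4$.
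\end{theorem}

A \emph{reversible circuit} $\mathcal C$ is a finite sequence of gates. Each gate has a target wire and at most two other wires as controls, and it flips the target if all its controls equal $1$. The \emph{size} of $\mathcal C$ is the number of gates plus the number of wires. An \emph{instance} is a triple $(\mathcal C,\mathbf b,J)$, where $\mathbf b$ is an input string and $J\ge1$ is written in binary. Its \emph{answer} $\mathfrak a\in\{0,1\}$ is the last bit of the iterate $\mathcal C^J(\mathbf b)$. The following result builds on \cite{Bennett,LMT}.

\begin{theorem}[{\cite[Observation 9 and Theorem 3]{Eppstein}}]\label{thm:epp}
Computing $\mathcal C^J(\mathbf b)$ is complete for $\mathrm{FP}^{\mathrm{PSPACE}}$. In particular, computing the answer of an instance is $\mathrm{PSPACE}$-hard under polynomial-time Turing reductions.
\end{theorem}

\section{Limits of Operator Learning}\label{sec:learn}

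\subsection{Hardness of Prediction}

We now state the main result.

\begin{theorem}[Hardness]\label{thm:hard}
Fix $\delta>0$ and $\bar\omega\in\N$. There is a polynomial-time algorithm that converts an instance $(\mathcal C,\mathbf b,J)$, with $\mathcal C$ of size $g$, into a nonzero trigonometric polynomial $\psi_0$ with dyadic rational coefficients and a time $t\in\N$ satisfying
\[
\|\psi_0\|_{H^s}\le\delta,\qquad \deg\psi_0\le C'(g\log 2J)^C,\qquad t\le C'(gJ)^C,
\]
where $C'=C'(s,\delta,\bar\omega)$. For every $\omega\in[\bar\omega^{-1},\bar\omega]$, the solution of \eqref{eq:nls} obeys
\begin{gather}
\bigl\|\psi(t)-(-1)^{\mathfrak a}e^{it\Delta_\omega}\psi_0\bigr\|_{L^2}\le\delta\|\psi_0\|_{L^2},\label{eq:sign}\\
\sup_{0\le t'\le t}\bigl\|\,|\widehat\psi(t')|-|\widehat\psi(0)|\,\bigr\|_{\ell^2}\le\delta\|\psi_0\|_{L^2}.\label{eq:moduli}
\end{gather}
Hence, for every $\omega>0$ and $0<\delta<1$, it is $\mathrm{PSPACE}$-hard to decide which of the two signs holds in \eqref{eq:sign}, given that one of them does.
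\end{theorem}

The theorem follows from a quantitative statement about Fourier phases. Consider a finite sum
\begin{equation}\label{eq:V}
V(X,\tau)=-\sum_jc_j\cos(\mathbf k_j\cdot X-\varpi_j\tau-\beta_j),\qquad X\in\R^n,
\end{equation}
with $\mathbf k_j\in\Z^n$, $c_j\ge0$, $\varpi_j\in\R$ and $\beta_j\in[0,2\pi]$. We call $D=n+\sum_j(1+|\mathbf k_j|_1)$ its \emph{length}. Let
\[
\mathcal R_\alpha f(x,y)=e^{i\alpha/2}f(x,y-\alpha/N).
\]
This map multiplies the row $\ell=0$ by $e^{i\alpha/2}$ and the row $\ell=N$ by $e^{-i\alpha/2}$.

\begin{theorem}[Simulation]\label{thm:sim}
Let $R\ge2$ be an integer that bounds $\bar\omega$, $D$ and all $c_j$, $|\varpi_j|$. There are $K\le CD\log R$, a time unit $0<T_0\le R^C$, a number $\gamma\in[R/T_0,1/R]$ and real numbers $\Omega_1,\dots,\Omega_n$ with the following property.

Whenever $|X^0|,|X^1|\le R$, there is a datum $\psi_0$ with Fourier support $\mathcal S$ and $\|\psi_0\|_{H^s}\le1/R$ for which the following holds. For every $\omega\in[\bar\omega^{-1},\bar\omega]$, there is a $C^2$ curve $X$ on $[0,R]$ with
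\begin{equation}\label{eq:newton}
X(0)=X^0,\qquad X'(0)=X^1,\qquad |X''+\nabla_XV(X,\tau)|\le 1/R,
\end{equation}
such that, for $0\le\tau\le R$, $t=T_0\tau$ and $\alpha=(X_1(\tau)-X_1^0)/K$,
\begin{gather}
\bigl\|\psi(t)-e^{-i\gamma t}\mathcal R_\alpha e^{it\Delta_\omega}\psi_0\bigr\|_{L^2}\le R^{-1}\|\psi_0\|_{L^2},\label{eq:macro}\\
\left|\frac{\widehat\psi_{(m+2,0)}(t)}{\widehat\psi_{(m+2,0)}(0)}-e^{-i\Omega_mt}\,e^{i(X_m(\tau)-X_m^0+\alpha)/2}\right|\le R^{-1},\qquad 1\le m\le n.\label{eq:micro}
\end{gather}
These conclusions persist if the coefficients of $\psi_0$ on $\mathcal S$ are changed by at most $R^{-C}$. The numbers $K,T_0,\gamma$ and these coefficients can be computed to that accuracy in time polynomial in $D$ and $\log R$.
\end{theorem}

Theorem~\ref{thm:sim} is proved in Section~\ref{sec:construct}.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $L$ be the least integer with $2^L\ge(C_1gJ)^{C_0}$, where $C_0=C_0(s)$ and $C_1=C_1(s,\delta,\bar\omega)$ are large. Put $R=2^{8L}$.

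\step{An odometer}
Add to $\mathcal C$ an $L$-bit counter, a flag, and a new first wire, all initially zero. One pass of the enlarged circuit does the following.
\begin{enumerate}
\item It flips the first wire twice if the flag is $1$.
\item It applies $\mathcal C$ and increases the counter by one modulo $2^L$.
\item It flips the flag if the counter equals $J$ and the last wire of $\mathcal C$ is $1$.
\end{enumerate}
A flip with $L+1$ controls is made from at most $CL$ gates by computing partial conjunctions on auxiliary wires and then erasing them. The enlarged circuit therefore has $g'$ gates and $n$ wires, with $g',n\le C(g+L^2)$. Let $\mathbf b'$ be its input. For $1\le K\le2^L$, the first wire is flipped exactly $2K\mathfrak a$ times during the first $J+K$ passes.

\step{The potential}
Using the function $e^{-1/x}$, fix explicit functions $G_1,G_2,G_3$ of Gevrey class $2$ as follows. The function $G_1$ equals $0$ on $(-\infty,0]$ and $\pi$ on $[1,\infty)$. The function $G_2$ is $2\pi$-periodic, and equals $0$ on $[-\frac12,\frac12]$ and $1$ on $[\pi-\frac12,\pi+\frac12]$. The function $G_3$ is $\pi$-periodic, with $G_3(x)=x$ on $[-\frac12,\frac12]$.

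Repeat the gates periodically, giving the $j$th gate the time interval $[j,j+1]$. If this gate has controls $a,b$ and target $c$, put
\[
\widetilde V(X,\tau)=-G_1''(\tau-j)\,G_2(X_a)\,G_2(X_b)\,G_3\bigl(X_c-G_1(\tau-j)\bigr),\qquad j\le\tau\le j+1 .
\]
The factors of absent controls are omitted. Define a path $X^*$ by $X^*(0)=\pi\mathbf b'$ and the following rule. If the $j$th gate flips its target, then $X_c^*(\tau)=X_c^*(j)+G_1(\tau-j)$ on $[j,j+1]$. All coordinates that are not being flipped stay at rest. At integer times, $X^*/\pi$ modulo $2$ is the state of the circuit. By the choice of $G_2$ and $G_3$,
\begin{equation}\label{eq:flat}
-\nabla_X\widetilde V(X,\tau)=(X^*)''(\tau)\qquad\text{whenever }|X-X^*(\tau)|<\tfrac12 .
\end{equation}

\step{Truncation}
The function $\widetilde V$ is a sum of $g'$ terms, one for each gate. Each term depends on at most three angles and is $g'$-periodic in $\tau$. By Gevrey regularity, its Fourier coefficient at $(\mathbf k,\varpi)\in\Z^3\times\frac{2\pi}{g'}\Z$ is at most $C\exp(-(|\mathbf k|+|\varpi|)^{1/2}/C)$. Keeping the terms with $|\mathbf k|+|\varpi|\le CL^2$ gives a potential $V$ of the form \eqref{eq:V} with
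\[
|\nabla_XV-\nabla_X\widetilde V|\le1/R,\qquad D\le C(g')^2L^{10}.
\]
The coefficients can be computed to the required accuracy by the trapezoidal rule with polynomially many nodes, since the same decay controls the aliasing error.

Apply Theorem~\ref{thm:sim} with $X^0=\pi\mathbf b'$ and $X^1=0$, and round the coefficients of $\psi_0$. Both $D$ and $K$ are at most $(CgL)^C$. If $C_0$ and $C_1$ are large, the hypotheses of that theorem hold and $g',J,K<2^L$. Thus $\tau_*=g'(J+K)\le2^{2L+1}$. By \eqref{eq:newton} and \eqref{eq:flat}, we have $|X''-(X^*)''|\le2/R$ as long as $|X-X^*|<\frac12$. By continuity,
\[
|X-X^*|\le\tau_*^2/R\le2^{2-4L}\qquad\text{on }[0,\tau_*].
\]

\step{The final time}
Since $R/T_0\le\gamma\le1/R$, we can compute an integer $t$ with
\[
0\le\tau_*-t/T_0\le C/R,\qquad |e^{-i\gamma t}-1|\le C/R .
\]
The odometer gives $X_1^*(\tau_*)=2\pi K\mathfrak a$, so at time $t$ we have $|\alpha-2\pi\mathfrak a|\le C2^{-4L}$. On functions with Fourier support in $\mathcal S$, the map $\mathcal R_{2\pi}$ is multiplication by $-1$. Hence \eqref{eq:macro} gives \eqref{eq:sign}. It also gives \eqref{eq:moduli}, since the operator applied to $\psi_0$ in \eqref{eq:macro} preserves the Fourier moduli. The size bounds follow from $\deg\psi_0=\bar\omega K$ and $t\le T_0R$.
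\end{proof}

\subsection{Consequences for Learned Operators}

\begin{definition}
Fix $\omega>0$. An \emph{$(\mathcal N,T)$-predictor with error $\mathcal E$} is a Boolean circuit with the following behavior. It receives an integer $0\le t\le T$ and a trigonometric polynomial $\psi_0$ of degree at most $\mathcal N$, with coefficients in $2^{-\mathcal N}\Z[i]$ and $\|\psi_0\|_{H^2}\le1$. It returns the Fourier coefficients of a trigonometric polynomial $\widetilde\psi$ with $\|\widetilde\psi-\psi(t)\|_{L^2}\le\mathcal E\|\psi(t)\|_{L^2}$.
\end{definition}

A neural operator evaluated in finite precision is a Boolean circuit, once any autoregressive rollout is unrolled. Its weights are part of the circuit. The definition therefore allows unlimited training and arbitrary information about $\omega$ and its resonances.

\begin{corollary}[No fast-forwarding]\label{cor}
Fix $\omega>0$ and $\mathcal E<1$, and consider a family of $(\mathcal N,T)$-predictors with error $\mathcal E$, one for each $\mathcal N,T\ge2$.
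\begin{enumerate}
\item[(i)] If their size is polynomial in $\mathcal N$ and $\log T$, then $\mathrm{PSPACE}\subset\mathrm{P/poly}$.
\item[(ii)] If their size is at most $\mathrm{poly}(\mathcal N)\,T^c$, then $3$-SAT with $d$ variables has circuits of size $\mathrm{poly}(d)\,2^{Ccd}$, where $C$ is absolute. For $c$ below an absolute constant, this contradicts the nonuniform version of the exponential time hypothesis \cite{IP}.
\item[(iii)] If their size is polynomial in $\mathcal NT$ and their depth is polynomial in $\log(\mathcal NT)$, then $\mathrm P\subset\mathrm{NC/poly}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:hard} with $s=2$ and $\delta=(1-\mathcal E)/2$. The datum is an admissible input for some $\mathcal N$ polynomial in $g$ and $\log 2J$. By \eqref{eq:sign} and conservation of mass,
\[
(-1)^{\mathfrak a}\re\langle\widetilde\psi,e^{it\Delta_\omega}\psi_0\rangle\ge\delta\|\psi_0\|_{L^2}^2 .
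\]
A circuit that stores logarithmically many digits of $\omega^2$, in terms of $\mathcal Nt$, can thus read off $\mathfrak a$. With Theorem~\ref{thm:epp}, this proves (i).

For (ii), let $\mathcal C$ increase a $d$-bit assignment by one, and also increase a $(d+1)$-bit counter if the assignment satisfies the formula. Start the counter at $2^d-1$. After $J=2^d$ passes, its leading bit is $1$ exactly when the formula is satisfiable. Here $t\le\mathrm{poly}(d)\,2^{Cd}$.

For (iii), make a given polynomial-size circuit reversible by adding auxiliary wires, and take $J=1$. All numbers then need only logarithmically many digits in $g$, and only $X^0$ depends on the input. By the last paragraph of Section~\ref{sec:assembly}, the datum is obtained from $X^0$ in boundedly many stages. Each stage forms sums or evaluates functions of boundedly many numbers. Sums have polylogarithmic depth, and the functions can be tabulated in polynomial size and logarithmic depth. The inner product above is computed in the same way.
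\end{proof}

\begin{remark}
The hardness does not come from exponential sensitivity. By Theorem~\ref{thm:sim}, the outcome survives a change of size $t^{-C}$ in each nonzero coefficient of $\psi_0$. Nor is it confined to a global phase. If we stop after $J+\lfloor K/2\rfloor$ passes, the two outcomes differ approximately by $\mathcal R_\pi$, which shifts $|\psi|$ by half a wavelength in $y$. These two outcomes are nearly orthogonal, since the rows have nearly equal mass.
\end{remark}

\section{Construction of the Solutions}\label{sec:construct}

In this section, we prove Theorem~\ref{thm:sim} by four reductions. We pass from the NLS to the resonant system, then to a linkage, then to a network of rotors, and finally to \eqref{eq:newton}. There are three small parameters $\varepsilon\ll h\ll\mu$, and the successive time variables are
\begin{equation}\label{eq:times}
t_1=\varepsilon^2t,\qquad t_2=\sqrt8\,h\,t_1,\qquad \tau=\mu^{3/2}t_2 .
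\end{equation}

\subsection{From the NLS to the Resonant System}

\begin{proposition}\label{prop:res}
Let $K,\bar\omega\le P$, let $a^0\in\mathbb C^{\mathcal S}$ satisfy $|a^0|\le P$, and let $\varepsilon\le P^{-C}$. Let $\psi_0$ have Fourier coefficients $\varepsilon a^0$. Then there is an $O(\varepsilon)$-orbit $\tilde a=(p,q)$ of \eqref{eq:res} from $a^0$ on $[0,P]$ such that, extending $\tilde a$ by zero outside $\mathcal S$,
\[
\bigl\|\varepsilon^{-1}e^{i\lambda_kt}\widehat\psi_k(t)-\tilde a_k(t_1)\bigr\|_{\ell^2(\Z^2)}=O(\varepsilon),\qquad 0\le t_1\le P .
\]
\end{proposition}

\begin{proof}
Put $u=\psi/\varepsilon$ and $a_k=e^{i\lambda_kt}\widehat u_k$. Write $u=v+w$, where $v$ is the part with frequencies in $\mathcal S$, and let $Y(t)=\sup_{[0,t]}\|w\|_{L^2}$. By uniqueness, the frequencies of $u$ lie in $\Z\times N\Z$. The conservation laws give $\|u\|_{H^1}=O(1)$, so $\|\partial_ta\|_{\ell^2}=O(\varepsilon^2)$ by \eqref{eq:GN}.

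Consider a sum of cubic or quartic monomials in $a,\bar a$ with factors $e^{\pm i\Omega t}$, taken over nonresonant quartets as in Lemma~\ref{lem:rows}. Dividing each term by $\pm i\Omega$, we can write this sum as
\begin{equation}\label{eq:ibp}
\partial_t\,O(1)+O(\varepsilon^2).
\end{equation}
Here $k_1,k_3$ range over the finite set $\mathcal S$, and the sum in $k_2$ is bounded by the Cauchy--Schwarz inequality.

\step{The inner modes}
Since $\||u|^2u-|v|^2v\|_{L^1}=O(\|w\|_{L^2})$, we have for $k\in\mathcal S$
\[
i\partial_ta_k=\varepsilon^2\sum_{\substack{k_1-k_2+k_3=k\\ k_j\in\mathcal S}}e^{i\Omega t}a_{k_1}\overline{a_{k_2}}a_{k_3}+O(\varepsilon^2Y).
\]
Apply \eqref{eq:ibp} to the nonresonant terms. This gives a curve $\tilde a=a|_{\mathcal S}+O(\varepsilon^2)$ which, in the time $t_1$, is an $O(\varepsilon^2+Y(t))$-orbit of \eqref{eq:res} on $[0,\varepsilon^2t]$.

System \eqref{eq:res} conserves the kinetic energy, so the kinetic energy of $v$ changes by $O(\varepsilon^2+Y)$. That of $u$ changes by $O(\varepsilon^2)$, by conservation of energy. Subtracting,
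\begin{equation}\label{eq:wH1}
\|w\|_{H^1}^2=O(\varepsilon^2+Y).
\end{equation}

\step{The outer modes}
Conservation of mass gives
\[
\partial_t\|w\|_{L^2}^2=-2\varepsilon^2\im\int|u|^2u\bar v=-2\varepsilon^2\im\int\bar v^2uw-2\varepsilon^2\im\int|w|^2w\bar v .
\]
In the integral of $\bar v^2uw$, both conjugated frequencies lie in $\mathcal S$ and the frequency of $w$ does not. By Lemma~\ref{lem:rows} all its terms are nonresonant, so it has the form \eqref{eq:ibp}. The last integral is $O(Y^2\|w\|_{H^1})$ by \eqref{eq:GN}. Integrating up to a time $t\le P\varepsilon^{-2}$ and using \eqref{eq:wH1}, we obtain
\[
Y^2=O\bigl(\varepsilon^2+Y^2(\varepsilon^2+Y)^{1/2}\bigr).
\]
Since $Y$ is continuous and $Y(0)=0$, it follows that $Y=O(\varepsilon)$.
\end{proof}

\subsection{From the Resonant System to a Linkage}

Fix lengths $r_0=r_1=r_2=1$ and $r_3,\dots,r_{K-1}>0$ with $\sum_{m\ge3}r_m\le\frac1{10}$. A closed polygon with these sides is a zero of
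\[
F(\phi)=\sum_mr_me^{i\phi_m},\qquad\phi\in\R^K .
\]
Let $A=\dd F(\phi)$, a real $2\times K$ matrix, and let $\Gamma=AA^T$. If $|F|\le\frac1{10}$, then $\Gamma\ge I$. Indeed, $c=|\sum_{m\le2}e^{i\phi_m}|$ is at most $\frac15$, so $|\sum_{m\le2}e^{2i\phi_m}|\le c^2+2c\le1$. The first three columns of $A$ contribute to $\Gamma$ a matrix whose least eigenvalue is $\frac12(3-|\sum_{m\le2}e^{2i\phi_m}|)\ge1$. Let $Q=I-A^T\Gamma^{-1}A$ be the orthogonal projection onto $\ker A$.

\begin{definition}
Let $F(\phi^0)=0$, $A(\phi^0)v^0=0$ and $\sigma\le\frac1{10}$. A \emph{$\sigma$-geodesic} from $(\phi^0,v^0)$ is a $C^1$ curve $(\phi,v)$ that starts within $\sigma$ of $(\phi^0,v^0)$ and satisfies
\[
Av=0,\qquad |F(\phi)|\le\sigma,\qquad|\phi'-v|\le\sigma,\qquad|Qv'|\le\sigma .
\]
\end{definition}

\begin{proposition}\label{prop:link}
Let $K$, $|v^0|$ and all $1/r_m$ be at most $P$, and let $h\le P^{-C}$. Put $\gamma_m=4\sum_jr_j-3r_m$ and
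\begin{equation}\label{eq:data}
p_m^0=(r_m-\sqrt2\,hv_m^0)^{1/2}e^{i\phi_m^0/2},\qquad q_m^0=(r_m+\sqrt2\,hv_m^0)^{1/2}e^{-i\phi_m^0/2}.
\end{equation}
For every $h^5$-orbit $(p,q)(t_1)$ of \eqref{eq:res} from $(p^0,q^0)$, defined for $0\le t_2\le P$, there is an $O(h^{1/2})$-geodesic from $(\phi^0,v^0)$ whose position $\phi(t_2)$ satisfies
\begin{equation}\label{eq:pq}
p_m=\sqrt{r_m}\,e^{-i\gamma_mt_1+i\phi_m/2}+O(h^{1/2}),\qquad q_m=\sqrt{r_m}\,e^{-i\gamma_mt_1-i\phi_m/2}+O(h^{1/2}).
\end{equation}
\end{proposition}

\begin{proof}
Put $b_m=p_m\overline{q_m}$ and $\xi_m=\frac12(|q_m|^2-|p_m|^2)$. Exact solutions of \eqref{eq:res} satisfy
\begin{equation}\label{eq:spin}
\dot b_m=2i\xi_m(b_m-2B),\qquad\dot\xi_m=-4\re(ib_m\overline B),
\end{equation}
and therefore conserve $|\xi|^2+2|B|^2$. Along our orbit, this quantity and the column masses change by $O(h^4)$. Hence $\xi,B=O(h)$, and the $m$th column has mass $2r_m+O(h^4)$. In particular no amplitude vanishes, and we may choose continuous angles with $\arg p_m=-\theta_m+\phi_m/2$ and $\arg q_m=-\theta_m-\phi_m/2$, starting near $\theta=0$, $\phi=\phi^0$. Then $b_m=r_me^{i\phi_m}+O(h^2)$ and $F(\phi)=O(h)$. Moreover, \eqref{eq:res} gives
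\begin{equation}\label{eq:theta}
\dot\theta_m=\gamma_m+O(|B|+h^4).
\end{equation}

\step{Fast and slow variables}
Write $\xi=\sqrt2\,hv$ and $B=h\eta$, so that $v,\eta=O(1)$. With primes denoting $d/dt_2$, equations \eqref{eq:spin} become
\[
\phi'=v+O(h),\qquad v'=-h^{-1}A^T\eta+O(h),\qquad\eta'=h^{-1}Av+E_1\eta+O(h),
\]
where $E_1$ is the antisymmetric matrix of multiplication by $-2i\sum_mv_m$. Decompose $v=u+A^T\zeta$, with $u=Qv$ and $\zeta=\Gamma^{-1}Av$. Since $QA^T=0$, we have $u'=O(1)$.

Differentiating $\Gamma\zeta=Av$ gives
\[
\Gamma\zeta'=-h^{-1}\Gamma\eta+A'u-A(A')^T\zeta+O(h).
\]
Let $A_1=\dd^2F(u,\cdot)$. Then $A'=A_1+\dd^2F(A^T\zeta,\cdot)+O(h)$, and the symmetry of $\dd^2F$ gives $A'u=A_1u+A_1A^T\zeta+O(h)$. Thus
\begin{equation}\label{eq:fast}
\begin{aligned}
\eta'&=h^{-1}\Gamma\zeta+E_1\eta+O(h),\\
\zeta'&=-h^{-1}\eta+\Gamma^{-1}E_2\zeta+f+O(h+|\zeta|^2).
\end{aligned}
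\end{equation}
Here $E_2=A_1A^T-AA_1^T$ is antisymmetric. The vector $f=\Gamma^{-1}A_1u$ depends only on $\phi$ and $u$, so $f,f'=O(1)$.

\step{An adiabatic invariant}
We show that $\eta$ and $\zeta$ stay small. Let $W=\Gamma^{1/2}$ and $W_1=\dd W(\phi)v$, and put $\mathcal I=\eta\cdot W^{-1}\eta+\zeta\cdot W\zeta$. The terms of order $h^{-1}$ cancel in $\mathcal I'$, and \eqref{eq:fast} gives
\[
\mathcal I'=\eta\cdot H_1\eta+\zeta\cdot H_2\zeta+2\zeta\cdot Wf+O(h+|\zeta|^3),
\]
with the symmetric matrices
\[
H_1=-W^{-1}W_1W^{-1}+[W^{-1},E_1],\qquad H_2=W_1+[W^{-1},E_2].
\]
From the identity $\frac12(\Gamma H_1+H_1\Gamma)=WH_1W+\frac12[W,[W,H_1]]$, we find
\[
\tfrac12(\Gamma H_1+H_1\Gamma)+H_2=[W,E_3],\qquad E_3=\tfrac12[W,H_1]-E_1-W^{-1}E_2W^{-1}.
\]
The matrix $E_3$ is antisymmetric, and $[\Gamma,E_3]=(\tr W)[W,E_3]$ by the Cayley--Hamilton theorem. Put $H=H_1-2E_3/\tr W$. Then the symmetric part of $H$ is $H_1$, and that of $\Gamma H$ is $-H_2$. Since $H$ is smooth in $\phi$ and linear in $v$, we have $H=O(1)$ and $H'=O(1+|\eta|/h)$. Using \eqref{eq:fast} again,
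\[
\bigl(\mathcal I+h\,\eta\cdot H\zeta-2h\,\eta\cdot W^{-1}f\bigr)'=O\bigl(h+|\eta|^3+|\zeta|^3\bigr).
\]
Initially $\eta,\zeta=O(h)$. The running supremum $Y$ of $|\eta|+|\zeta|$ therefore satisfies $Y^2=O(h+Y^3)$, and continuity gives $Y=O(h^{1/2})$.

\step{The geodesic}
We have $Au=0$ and $\phi'-u=O(h^{1/2})$. Since $QQ'Q=0$,
\[
Qu'=QQ'A^T\zeta+Qv'=O(h^{1/2}).
\]
So $(\phi,u)$ is the required geodesic. Finally, $B=O(h^{3/2})$ and $t_1=O(h^{-1})$, so \eqref{eq:theta} gives \eqref{eq:pq}.
\end{proof}

\subsection{From the Linkage to a Network of Rotors}

We call the short bars $a\in\{3,\dots,K-1\}$ \emph{rotors}. A \emph{network} assigns to them weights $\rho_a>0$ and distinct integer frequencies $\nu_a$. Its equations of motion are
\begin{equation}\label{eq:net}
\frac{d\vartheta}{d\tau}=\mathsf u,\qquad\frac{d\mathsf u}{d\tau}=-\mathsf M^{-1}\nabla U(\vartheta),
\end{equation}
where $\mathsf M=I-K^{-1}\mathbf 1\mathbf 1^T$ acts on $\R^{K-3}$, so that $\mathsf M^{-1}=I+\frac13\mathbf 1\mathbf 1^T$, and
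\begin{equation}\label{eq:U}
U(\vartheta)=-\frac1{27}\sum_{\nu_a+\nu_b+\nu_c=0}(\nu_a^2+\nu_b^2+\nu_c^2)\,\rho_a\rho_b\rho_c\cos(\vartheta_a+\vartheta_b+\vartheta_c).
\end{equation}
The sum runs over ordered triples, with repetitions allowed.

\begin{proposition}\label{prop:rot}
Let $\kappa\in\R$, and let $P$ bound $K$, $|\vartheta^0|$, $|\mathsf u^0|$, $|\kappa|$ and all $\rho_a$, $|\nu_a|$. Let $\mu\le P^{-C}$ and $r_a=\mu\rho_a$. There is a point $(\phi^0,v^0)$, with $v^0=O(1)$, such that every $\mu^6$-geodesic from it, defined for $0\le\tau\le P$, satisfies
\begin{gather*}
\phi_m=\alpha+2\pi m/3+O(\mu)\quad(m\le2),\qquad\phi_a=\alpha+\nu_at_2+\vartheta_a(\tau)\quad(a\ge3),\\
K\alpha=\kappa\tau-\textstyle\sum_a(\vartheta_a-\vartheta_a^0)+O(\mu),
\end{gather*}
where $(\vartheta,\mathsf u)$ is an $O(\mu^{1/2})$-orbit of \eqref{eq:net} from $(\vartheta^0,\mathsf u^0)$.
\end{proposition}

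\begin{proof}
Introduce affine coordinates $(\alpha,z,\chi)\in\R\times\mathbb C\times\R^{K-3}$ by
\[
\phi_m=\alpha+2\pi m/3+2\re(\bar ze^{2\pi im/3})\quad(m\le2),\qquad\phi_a=\alpha+\chi_a\quad(a\ge3).
\]
A velocity with components $(v_\alpha,v_z,v_\chi)$ has $|v|^2=3v_\alpha^2+6|v_z|^2+|v_\alpha\mathbf 1+v_\chi|^2$. Expanding the exponentials, we find $F=e^{i\alpha}(F_0(z)+\mu S(\chi))$, where
\[
F_0(z)=3iz-\tfrac32\bar z^2+O(|z|^3),\qquad S(\chi)=\sum_a\rho_ae^{i\chi_a}.
\]
Near $z=0$, the equation $F=0$ has the unique solution
\begin{equation}\label{eq:Z}
z=Z(\chi)=F_0^{-1}(-\mu S)=\tfrac i3\bigl(\mu S+\tfrac16\mu^2\overline S^{\,2}\bigr)+O(\mu^3),
\end{equation}
and this expansion holds in $C^2$. We define $(\phi^0,v^0)$ by
\begin{equation}\label{eq:init}
\begin{gathered}
\alpha=0,\qquad\chi=\vartheta^0,\qquad z=Z(\chi),\\
Kv_\alpha=\mu^{3/2}(\kappa-\mathbf 1\cdot\mathsf u^0),\qquad v_\chi=\nu+\mu^{3/2}\mathsf u^0,\qquad v_z=\dd Z\,v_\chi .
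\end{gathered}
\end{equation}

\step{Momentum equations}
Along a $\mu^6$-geodesic, $v\cdot v'=v\cdot Qv'$, so $v=O(1)$. Since $Av'=-A'v$, also $v'=O(1)$. By continuity $z=Z(\chi)+O(\mu^6)$, and then $Av=0$ gives $v_z=\dd Z\,v_\chi+O(\mu^6)$.

Let $\mathbf e_a$ be the vector whose $(\alpha,z,\chi)$ components are $0$, $\partial_aZ$ and the $a$th unit vector. Both $A\mathbf e_a$ and $A\mathbf 1=iF$ are $O(\mu^6)$. Hence $\mathbf e_a\cdot v'$ and $\mathbf 1\cdot v'$ are $O(\mu^6)$. The second estimate gives
\[
\mathbf 1\cdot v=Kv_\alpha+\mathbf 1\cdot v_\chi=\mathbf 1\cdot\nu+\mu^{3/2}\kappa+O(\mu^4).
\]
Integrating this and putting $\vartheta=\chi-\nu t_2$ yields the formula for $K\alpha$. For the momenta $\Pi_a=\mathbf e_a\cdot v$, we obtain
\begin{equation}\label{eq:Pi}
\Pi=K^{-1}(\mathbf 1\cdot v)\mathbf 1+\mathsf Mv_\chi+O(\mu^2),\qquad\Pi'=\nabla_\chi\mathcal L(\chi,v_\chi)+O(\mu^6),
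\end{equation}
where $\mathcal L(\chi,v_\chi)=3|\dd Z(\chi)v_\chi|^2$.

\step{Averaging}
By \eqref{eq:Z}, up to an error $O(\mu^4)$ in $C^1$,
\[
\mathcal L(\chi,\nu)=\frac{\mu^2}3\sum_{a,b}\nu_a\nu_b\rho_a\rho_b\cos(\chi_a-\chi_b)-\frac{2\mu^3}9\sum_{a,b,c}\nu_b\nu_c\rho_a\rho_b\rho_c\cos(\chi_a+\chi_b+\chi_c).
\]
If $\nu_a+\nu_b+\nu_c=0$, the average of $\nu_b\nu_c$ over permutations is $-\frac16(\nu_a^2+\nu_b^2+\nu_c^2)$. These triples therefore contribute $-\mu^3U(\chi)$. Every other nonconstant harmonic has a nonzero integer frequency along $\nu$. Dividing by these frequencies gives a vector-valued trigonometric polynomial $\Phi$, of size $O(1)$ in $C^1$, with
\[
\nabla_\chi\mathcal L(\chi,\nu)=-\mu^3\nabla U(\chi)+\mu^2\,\dd\Phi(\chi)\nu+O(\mu^4).
\]
Note that $\nabla U(\chi)=\nabla U(\vartheta)$.

Put $P_*=1+|\mathsf u^0|+P\sup|\mathsf M^{-1}\nabla U|=O(1)$. As long as $|v_\chi-\nu|\le P_*\mu^{3/2}$, equation \eqref{eq:Pi} gives
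\[
(\Pi-\mu^2\Phi(\chi))'=-\mu^3\nabla U(\vartheta)+O(\mu^{7/2}).
\]
Define $\mathsf u=\mathsf u^0+\mu^{-3/2}\mathsf M^{-1}\bigl[\Pi-\mu^2\Phi(\chi)\bigr]_0^{t_2}$. By \eqref{eq:Pi}, $\mathsf u=\mu^{-3/2}(v_\chi-\nu)+O(\mu^{1/2})$. Thus $(\vartheta,\mathsf u)$ is an $O(\mu^{1/2})$-orbit of \eqref{eq:net}. It follows that $\mu^{-3/2}|v_\chi-\nu|\le P_*-1+O(\mu^{1/2})<P_*$, so these estimates hold up to $\tau=P$.
\end{proof}

\subsection{From Networks to Arbitrary Potentials}

A triple with a large coefficient in \eqref{eq:U} enforces a linear relation between three angles. We use such relations as gears. A train of gears gives a rotor a large inertia, and a chain of gears forms the angle $\mathbf k_j\cdot X$.

\begin{proposition}\label{prop:gear}
Let $V$ be as in \eqref{eq:V}, and let $P$ bound $D$, $|X^0|$, $|X^1|$ and all $c_j$, $|\varpi_j|$. There are a network with $K\le CD\log P$, data $\vartheta^0,\mathsf u^0,\kappa$, and a number $\sigma>0$ with the following properties. All of $\nu_a$, $\rho_a^{\pm1}$, $\vartheta^0$, $\mathsf u^0$, $\kappa$, $\sigma^{-1}$ are $O(1)$. For every $\sigma$-orbit of \eqref{eq:net} from $(\vartheta^0,\mathsf u^0)$ on $[0,P]$, there is a $C^2$ curve $X$ satisfying \eqref{eq:newton} with $P$ in place of $R$, such that
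\[
|\vartheta_{m+2}-X_m|\le\frac1P\quad(1\le m\le n),\qquad\Bigl|\kappa\tau-\sum_a(\vartheta_a-\vartheta_a^0)-(X_1-X_1^0)\Bigr|\le\frac1P .
\]
Only $\vartheta^0$ and $\mathsf u^0$ depend on $(X^0,X^1)$, and they do so affinely.
\end{proposition}

\begin{proof}
Let $d\ge1$ be an integer to be chosen. The constants in $O(\cdot)$ will be independent of $d$, while $O_d(\cdot)$ allows a constant $(4^dP)^C$.

Let $e_1,\dots,e_n$ be the standard basis of $\Z^n$. Add to $V$ one term with $c_j=\varpi_j=\beta_j=0$, choosing its wave vector so that
\begin{equation}\label{eq:sumk}
\sum_j\mathbf k_j=e_1+(e_1+\dots+e_n).
\end{equation}
Then add $4^{-d}$ to every $c_j$. This multiplies $D$ by at most a constant and changes $\nabla_XV$ by $O(4^{-d})$. Using $-e_m=e_m-2e_m$ and $0=e_1+e_1-2e_1$, write
\[
\mathbf k_j=\sum_{l=1}^{L_j}u_{j,l},\qquad u_{j,l}\in\{e_m,-2e_m:1\le m\le n\},\qquad4\le L_j\le2|\mathbf k_j|_1+6 .
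\]

\step{The rotors}
Put
\[
\Sigma_d=\{1\}\cup\{(-2)^lc:\ c\in\{-2,-5,7\},\ 0\le l\le d\}.
\]
All elements of $\Sigma_d$ are congruent to $1$ modulo $3$. Those other than $1$ have sum zero, and their squares have sum $\mathfrak m_d=26(4^{d+1}-1)$. Starting from $1$, each element is minus the sum of two earlier ones, by the rule $-2c=-(c+c)$ together with $-5=-(1+4)$ and $7=-(-2-5)$.

We label the rotors by elements of the free abelian group generated by the $e_m$ and by new symbols $y_{j,l}$, $l\in\Z/L_j\Z$. Dropping the index $j$, put
\[
y_l^*=-y_{l-1}-u_l,\qquad f_l=y_{l-1}-y_l+u_l .
\]
The labels are all $y_l$, all $y_l^*$, and the elements of the \emph{trains} $\Sigma_d\,e_m$ and $\Sigma_{2d}\,f_l$. The rotor $e_m$ gets the index $m+2$. Thus $K\le CDd$.

Modulo the $e_m$, the $f_l$ are the edges of disjoint cycles of length at least four. Hence any three of the vectors $e_m,f_l$ are linearly independent. The sum of the $y$-coordinates is $1$ for $y_l$, is $-1$ for $y_l^*$, and is $0$ on the trains. It follows that the labels are distinct and nonzero. We claim that the triples of labels with sum zero are exactly
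\begin{equation}\label{eq:triples}
\text{zero-sum triples within one train},\qquad\{y_{l-1},y_l^*,u_l\},\qquad\{y_l^*,y_l,f_l\}.
\end{equation}
Indeed, a zero-sum triple consists either of three train elements, or of one $y$, one $y^*$ and one train element. In the first case, the multipliers from each train sum to zero by independence. They are all $1$ modulo $3$, so the three elements lie in one train. In the second case, let the first two labels be $y$ and $y_l^*$. Modulo the $e_m$, the third equals $y_{l-1}-y$. If this is zero, we obtain the second triple in \eqref{eq:triples}. If not, the third label is $\pm1$ times one of the $f$'s. Since $-1\notin\Sigma_{2d}$, it is $f_l$, and $y=y_l$.

We take the frequencies to be the values of a homomorphism $\nu$ from the group to $\Z$. We require that $\nu$ not vanish on differences of distinct labels, or on nonzero sums of three labels. There are at most $2K^3$ such vectors. Choose $\nu$ on the generators in order. Each vector excludes at most one value, at its last nonzero coordinate, so values in $\{0,\dots,2K^3\}$ suffice. Then $\nu_a=O_d(1)$, and the triples in \eqref{eq:U} are exactly those in \eqref{eq:triples}.

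\step{The weights}
In the $j$th cycle, with $L=L_j$, call the triple $\{y_L^*,y_L,f_L\}$ \emph{soft}. Call all other triples \emph{stiff}. Give every rotor the same large weight $\rho_*$, except for the rotors $y_L^*$ and $y_L=y_0$ of each cycle. Give these two a common weight, chosen so that the soft triple contributes $-\mathfrak m_dc_j\cos(\cdot)$ to $U$. This weight equals $\rho_*^{-1/2}$ up to a factor $O_d(1)$ in either direction. A stiff triple contains at most one of these light rotors. It therefore contributes $-g\cos(\cdot)$ to $U$, with $g>0$ and $1/g=O_d(\rho_*^{-3/2})$.

Let $\mathcal V$ be the subspace on which the angles of every stiff triple sum to zero. Denote the angles of $e_m$, $f_{j,l}$ and $y_{j,0}$ by $X_m$, $\varphi_{j,l}$ and $Y_j$. They are free coordinates $\mathsf q=(X,\varphi,Y)$ on $\mathcal V$. Indeed, the train elements $ce_m$ and $cf_l$ have the angles $cX_m$ and $c\varphi_l$, and the remaining angles are determined successively by
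\[
\vartheta(y_l^*)=-\vartheta(y_{l-1})-u_l\cdot X\quad(1\le l\le L),\qquad\vartheta(y_l)=\vartheta(y_{l-1})+u_l\cdot X-\varphi_l\quad(1\le l<L).
\]
Write this parametrization as $\vartheta=\mathsf T\mathsf q$. On $\mathcal V$, the soft part of $U$ is $\mathfrak m_d\mathcal W$, and
\begin{equation}\label{eq:onV}
\mathcal W(\mathsf q)=-\sum_jc_j\cos\Bigl(\mathbf k_j\cdot X-\sum_l\varphi_{j,l}\Bigr),\qquad\sum_a\vartheta_a=\sum_{j,l}\varphi_{j,l}-X_1 .
\end{equation}
The second identity uses \eqref{eq:sumk} and the fact that the multipliers of a train sum to $1$.

Choose $\vartheta^0,\mathsf u^0\in\mathcal V$ as follows. The coordinate $X$ has position $X^0$ and velocity $X^1$. Each $\varphi_{j,1}$ has position $\beta_j$ and velocity $\varpi_j$. All other coordinates and velocities vanish. Put $\kappa=\sum_j\varpi_j$.

\step{The stiff limit}
Take $\rho_*=(4^dP)^{C}$ and then $\sigma=\rho_*^{-C}$, both with large exponents. The energy $\frac12\mathsf u\cdot\mathsf M\mathsf u+U(\vartheta)-U(0)$ is a sum of nonnegative terms, and is initially $O_d(1)$. Along a $\sigma$-orbit it changes by at most $1$, because forces and velocities are bounded by a fixed power of $\rho_*$. By continuity, the angle sum of every stiff triple stays $O_d(\rho_*^{-3/4})$. Solving the relations above successively, we get $\operatorname{dist}(\vartheta,\mathcal V)=O_d(\rho_*^{-3/4})$.

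Let $\mathsf G=\mathsf T^T\mathsf M\mathsf T$, and let $\mathcal A_0$ be the set of the rotors $e_m,f_l,y_l,y_l^*$. The properties of $\Sigma_d$ give
\[
\mathsf G=\operatorname{diag}(\mathfrak m_dI,\mathfrak m_{2d}I,0)+\mathsf G_0,\qquad\mathsf q\cdot\mathsf G_0\mathsf q=\sum_{a\in\mathcal A_0}(\mathsf T\mathsf q)_a^2-\frac1K\Bigl(\sum_{a\in\mathcal A_0}(\mathsf T\mathsf q)_a\Bigr)^2 .
\]
Each train has at least seven elements, so $|\mathcal A_0|\le K/2$. Hence $\mathsf G_0\ge\frac12I$. Also $\mathsf G_0=O(1)$, uniformly in $d$.

Apply $\mathsf G^{-1}\mathsf T^T\mathsf M$ to the orbit $(\vartheta,\mathsf u)$. Let $\mathsf q(\tau)$ be the $C^2$ curve that has exactly the initial data chosen above, and whose acceleration is the derivative of the projected velocity. It differs from the projected position by $O_d(\sigma)$, so $\vartheta=\mathsf T\mathsf q+O_d(\rho_*^{-3/4})$. The matrix $\mathsf T^T$ annihilates the stiff forces. By the choice of $\rho_*$, we conclude that
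\begin{equation}\label{eq:G}
\mathsf G\mathsf q''=-\mathfrak m_d\nabla\mathcal W(\mathsf q)+O(1),\qquad|\vartheta-\mathsf T\mathsf q|_1\le4^{-d}.
\end{equation}

\step{The heavy limit}
Since $\mathcal W$ does not depend on $Y$, the $Y$-rows of \eqref{eq:G} give $Y''=O(1+|X''|+|\varphi''|)$. The other rows then read
\[
\mathfrak m_d(X''+\nabla_X\mathcal W)=O(1+|X''|+|\varphi''|),\qquad\mathfrak m_{2d}\,\varphi''=O(\mathfrak m_d+|X''|+|\varphi''|).
\]
If $4^d\ge P^C$, these imply first that $X'',\varphi''=O(1)$, and then that
\[
X''+\nabla_X\mathcal W=O(4^{-d}),\qquad\varphi''=O(4^{-d}).
\]
Thus $\sum_l\varphi_{j,l}=\varpi_j\tau+\beta_j+O(4^{-d})$. By \eqref{eq:onV} and \eqref{eq:G}, all the asserted estimates hold with errors $O(4^{-d})$. It remains to take $d=\lceil C\log P\rceil$.
\end{proof}

\subsection{Proof of the Simulation Theorem}\label{sec:assembly}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
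Apply Proposition~\ref{prop:gear} with $P=100R$. This fixes $K$, the network, its data and $\sigma$. Then apply Propositions~\ref{prop:rot}, \ref{prop:link} and \ref{prop:res}, in this order. Each time, take $P$ to be a power of $R$ that bounds all quantities chosen so far and the length of the required time interval.

Choose $\mu$ so that the error $O(\mu^{1/2})$ in Proposition~\ref{prop:rot} is at most $\sigma$. Choose $h$ so that the error $O(h^{1/2})$ in Proposition~\ref{prop:link} is at most $\mu^6$. Choose $\varepsilon$ so that the error $O(\varepsilon)$ in Proposition~\ref{prop:res} is at most $h^5/2$. Each of $\mu,h,\varepsilon$ can be a fixed negative power of $R$, with an exponent as large as we like compared with the preceding ones. Let
\[
\psi_0=\varepsilon\sum_{m=0}^{K-1}(p_m^0+q_m^0e^{iNy})e^{imx},\qquad T_0=(\sqrt8\,\varepsilon^2h\mu^{3/2})^{-1},\qquad\gamma=\varepsilon^2\gamma_0 .
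\]
Since $9\le\gamma_0\le10$, the bounds on $\psi_0$, $T_0$ and $\gamma$ hold.

For each $\omega$, the solution gives successively an $h^5$-orbit of \eqref{eq:res}, a $\mu^6$-geodesic, a $\sigma$-orbit of \eqref{eq:net}, and a curve $X$ satisfying \eqref{eq:newton}. By Propositions~\ref{prop:rot} and \ref{prop:gear}, the angle $\alpha$ of the triangle is within $1/(50R)$ of $(X_1-X_1^0)/K$.

Remove the linear flow. By \eqref{eq:pq}, the modes with $m\le2$ have then been multiplied by $e^{-i\gamma t\pm i\alpha/2}$ since time zero, with the upper sign in the row $\ell=0$. The other modes of $\mathcal S$ have relative $L^2$ norm at most $C(\mu\sum_a\rho_a)^{1/2}$, and the modes outside $\mathcal S$ are controlled by Proposition~\ref{prop:res}. This proves \eqref{eq:macro}. For $h$ small, the error in \eqref{eq:pq} is also negligible relative to each $\sqrt{r_m}$. Inserting $\phi_{m+2}=\alpha+\nu_{m+2}t_2+\vartheta_{m+2}$ gives \eqref{eq:micro}, with
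\[
\Omega_m=(m+2)^2+\varepsilon^2(\gamma_{m+2}-\sqrt2\,h\nu_{m+2}).
\]
If the coefficients of $\psi_0$ on $\mathcal S$ are changed by at most $\varepsilon^2$, Proposition~\ref{prop:res} still gives an $h^5$-orbit from $(p^0,q^0)$, and the argument is unchanged.

Finally, the frequencies come from the greedy choice in Proposition~\ref{prop:gear}, and the weights are explicit. The pair $(\vartheta^0,\mathsf u^0)$ is affine in $(X^0,X^1)$. From it we form the sums $S$, $\dd S\,v_\chi$ and $\mathbf 1\cdot\mathsf u^0$. By \eqref{eq:Z}, \eqref{eq:init} and \eqref{eq:data}, each coefficient of $\psi_0$ is a function of boundedly many of these numbers and of the parameters, with Lipschitz constant at most $R^C$. The only implicit function involved is $F_0^{-1}$ near the origin, which is computed by a contraction. This proves the assertion on running time.
\end{proof}

\section{Conclusion}

In this work, we showed that the cubic NLS on a rectangular torus carries out arbitrary reversible computations with polynomial slowdown, and displays the result in the sign of the solution. Irrationality removes the resonances that drive the cascade, but those that remain suffice to make long-time prediction PSPACE-hard. Under standard complexity assumptions, conditioning on the geometry or building the resonances into an architecture can therefore improve the worst-case cost only to another positive power of the time horizon.

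These are worst-case statements, and we have not tried to optimize the exponents. They do not exclude accurate prediction for a particular ensemble, such as the random-phase data of \cite{OOY}, or efficient prediction of statistical quantities. It would be interesting to know whether prediction is hard on average for random phases, whether the occurrence of a cascade is itself hard to decide, and what happens on generic non-rectangular tori, where all four-wave resonances are trivial.

\begin{thebibliography}{99}

\bibitem{AA} Y.~Atia and D.~Aharonov. Fast-forwarding of Hamiltonians and exponentially precise measurements. \emph{Nat. Commun.}, 8, 2017.

\bibitem{Bennett} C.~H. Bennett. Time/space trade-offs for reversible computation. \emph{SIAM J. Comput.}, 18, 1989.

\bibitem{BC} J.~Bernier and N.~Camps. Long time stability for cubic nonlinear Schr\"odinger equations on non-rectangular flat tori. arXiv:2402.04122.

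\bibitem{Bournez} O.~Bournez. One polynomial field for every Euler step and the flow: polynomial dynamics for P and PSPACE. arXiv:2610.40025.

\bibitem{BGT} N.~Burq, P.~G\'erard, and N.~Tzvetkov. Strichartz inequalities and the nonlinear Schr\"odinger equation on compact manifolds. \emph{Amer. J. Math.}, 126, 2004.

\bibitem{CMP} R.~Cardona, E.~Miranda, and D.~Peralta-Salas. Computability and Beltrami fields in Euclidean space. \emph{J. Math. Pures Appl.}, 169, 2023.

\bibitem{CMPP} R.~Cardona, E.~Miranda, D.~Peralta-Salas, and F.~Presas. Constructing Turing complete Euler flows in dimension 3. \emph{Proc. Natl. Acad. Sci. USA}, 118, 2021.

\bibitem{Chen} X.~Chen. Infinite cascades for the defocusing cubic nonlinear Schr\"odinger equation on the square torus. arXiv:2611.24906.

\bibitem{CKSTT} J.~Colliander, M.~Keel, G.~Staffilani, H.~Takaoka, and T.~Tao. Transfer of energy to high frequencies in the cubic defocusing nonlinear Schr\"odinger equation. \emph{Invent. Math.}, 181, 2010.

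\bibitem{Eppstein} D.~Eppstein. The complexity of iterated reversible computation. arXiv:2112.11607.

\bibitem{FT} E.~Fredkin and T.~Toffoli. Conservative logic. \emph{Internat. J. Theoret. Phys.}, 21, 1982.

\bibitem{GG} F.~Giuliani and M.~Guardia. Sobolev norms explosion for the cubic NLS on irrational tori. arXiv:2110.15845.

\bibitem{GGMP} F.~Giuliani, M.~Guardia, P.~Martin, and S.~Pasquali. Chaotic-like transfers of energy in Hamiltonian PDEs. \emph{Comm. Math. Phys.}, 384, 2021.

\bibitem{GPT} B.~Gr\'ebert, \'E.~Paturel, and L.~Thomann. Beating effects in cubic Schr\"odinger systems and growth of Sobolev norms. \emph{Nonlinearity}, 26, 2013.

\bibitem{HPSW} A.~Hrabski, Y.~Pan, G.~Staffilani, and B.~Wilson. Energy transfer for solutions to the nonlinear Schr\"odinger equation on irrational tori. arXiv:2107.01459.

\bibitem{HS} D.~Z. Huang and A.~M. Stuart. Cost-accuracy trade-offs: neural operator vs classical numerical solver. arXiv:2609.24021.

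\bibitem{IP} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{J. Comput. System Sci.}, 62, 2001.

\bibitem{KM} M.~Kapovich and J.~J. Millson. Universality theorems for configuration spaces of planar linkages. \emph{Topology}, 41, 2002.

\bibitem{KLM} N.~Kovachki, S.~Lanthaler, and S.~Mishra. On universal approximation and error bounds for Fourier neural operators. \emph{J. Mach. Learn. Res.}, 22, 2021.

\bibitem{LMT} K.-J. Lange, P.~McKenzie, and A.~Tapp. Reversible space equals deterministic space. \emph{J. Comput. System Sci.}, 60, 2000.

\bibitem{LS} S.~Lanthaler and A.~M. Stuart. The parametric complexity of operator learning. arXiv:2306.15924.

\bibitem{Li} Z.~Li, N.~Kovachki, K.~Azizzadenesheli, B.~Liu, K.~Bhattacharya, A.~Stuart, and A.~Anandkumar. Fourier neural operator for parametric partial differential equations. In \emph{ICLR}, 2021.

\bibitem{OOY} E.~E. Oguadimma, V.~C. Obieke, and X.~Yu. Geometry-conditioned Fourier neural operators for cubic nonlinear Schr\"odinger dynamics on periodic domains. arXiv:2606.27459.

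\bibitem{RT} J.~H. Reif and S.~R. Tate. The complexity of $N$-body simulation. In \emph{ICALP}, 1993.

\bibitem{RU} H.~Rubin and P.~Ungar. Motion under a strong constraining force. \emph{Comm. Pure Appl. Math.}, 10, 1957.

\bibitem{SW} G.~Staffilani and B.~Wilson. Stability of the cubic nonlinear Schr\"odinger equation on an irrational torus. \emph{SIAM J. Math. Anal.}, 52, 2020.

\bibitem{Steiglitz} K.~Steiglitz. Time-gated Manakov spatial solitons are computationally universal. \emph{Phys. Rev. E}, 63, 2000.

\bibitem{Takens} F.~Takens. Motion under the influence of a strong constraining force. In \emph{Global Theory of Dynamical Systems}, Lecture Notes in Math. 819. Springer, 1980.

\bibitem{Tao} T.~Tao. On the universality of potential well dynamics. \emph{Dyn. Partial Differ. Equ.}, 14, 2017.

\bibitem{TdL} F.~Torres de Lizaur. Chaos in the incompressible Euler equation on manifolds of high dimension. \emph{Invent. Math.}, 228, 2022.

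\end{thebibliography}

\end{document}
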